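# Caustics in Neural Wasserstein Splines: Lower Bounds and a Latent-Dimension Threshold on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Wasserstein Splines push a latent variable along spline paths and penalize a finite-dictionary surrogate of the population's intrinsic acceleration. The surrogate is known to be consistent on regular curves of densities. We determine how far this extends to the curves that a generator produces, for smooth periodic generators on the $d$-dimensional torus with latent dimension $d+k$.

If $k\le2$ and mass crosses a fold caustic, the intrinsic energy is infinite. Every fixed or learned dictionary that fits the velocity to small error $\varepsilon$ then reports a penalty of order at least $\varepsilon^{-2}$, $\varepsilon^{-2+o(1)}$ or $\log(1/\varepsilon)$, for $k=0,1,2$ respectively. For Gaussian random generators with $k\le2$, this happens almost surely whenever there is a critical point. On the circle, Fourier dictionaries attain these bounds, up to subpolynomial factors when $k\le1$.

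In contrast, if $k\ge3$ and $k(k+1)/2>d$, the energy of a Gaussian generator is almost surely finite, and the Fourier surrogate with ridge $O(1/N)$ at cutoff $N$ converges to it. For $d\le5$, the threshold is therefore exactly three spare latent coordinates.

## 1 Introduction

Smooth particle paths need not produce a smooth population. When the map from latent variables to positions folds over, the density becomes singular along a moving hypersurface, called a caustic. Individual particles pass through it undisturbed. The velocity of the population, however, must change abruptly to carry the same flux through a different density.

This matters for Neural Wasserstein Splines (NWSP), introduced by Banerjee, Lee and Moosmüller (2026). Their method projects particle velocities onto the gradients of a dictionary, differentiates the projection, and penalizes the resulting acceleration. Their Theorem 3 proves that Fourier dictionaries recover the intrinsic acceleration energy on the torus. It assumes a density bounded above and below and a velocity in $H^s$ with $s>1+d/2$. They note that it does not cover the generator or the learned dictionaries of their variant NWSP-N, and they propose such an extension as future work.

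We show that the possibility of this extension depends on the latent dimension. Suppose it equals the data dimension, as it does for eight of their ten datasets. Then, in a periodic Gaussian model of the generator, the intrinsic energy is almost surely finite only if the generator is a diffeomorphism at every time. Once the generator folds, improving the velocity fit drives the penalty to infinity.

**Contributions.** All results concern smooth periodic generators and exact population moments. We write $d+k$ for the latent dimension.

**(i) A latent-dimension threshold.** For Gaussian generators with $k\le2$, a critical point almost surely makes the energy infinite. If $k\ge3$ and $k(k+1)/2>d$, the energy is almost surely finite and the Fourier surrogate is consistent. These cases cover every $k\ge0$ when $d\le5$.

**(ii) A lower bound for every dictionary.** If $k\le2$ and mass crosses a caustic, we bound the penalty from below in terms of the velocity error alone. The exponents are optimal on the circle, even for particles with zero acceleration.

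**(iii) Consistency under weaker spatial regularity.** For densities bounded below, it suffices that the density and momentum are Hölder in space and have one square-integrable space–time derivative, in every dimension.

### 1.1 Related work

**Wasserstein splines.** Benamou et al. (2019) and Chen et al. (2018) introduced intrinsic and particle formulations of measure-valued splines, and Justiniano et al. (2024) discretized the intrinsic one. Chewi et al. (2021) gave Gaussian data, generated by straight lines, on which the two formulations disagree. That gap is finite. We study when a generator's intrinsic energy is infinite and how fast its surrogates grow.

**Caustics and pushforward models.** Density singularities of freely moving particles are classical (Zel'dovich, 1970; Arnold et al., 1982), and our explicit example extends Zel'dovich's. The second-moment estimate in Appendix A.5 follows the method of projection theorems (Kaufman, 1968; Peres and Schlag, 2000). Salmona et al. (2022) and Tam et al. (2026) study a different limitation of pushforward models, namely the large gradients needed to reach certain targets.

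**Analytic tools.** Near a caustic we use tangential difference quotients, as for layered media (Chipot et al., 1986). The balance between error and gradient in a transition layer goes back to Modica and Mortola (1977). Lemma 7 belongs to the theory of finite sections (Böttcher and Silbermann, 2006; Gröchenig et al., 2006); we prove the form needed here.

## 2 Preliminaries

**Periodic spline generators.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $n=d+k$, with $k\ge0$. The latent variable $z=(z',z'')\in\mathbb T^d\times\mathbb T^k$ has a smooth positive density $\gamma$, such as a Gaussian reduced modulo $2\pi$. Fix cubic B-splines $B_i$ on $[0,1]$ with simple interior knots. A *generator* is
$$X_t(z)=z'+\sum_iB_i(t)C_i(z)\pmod{2\pi},\qquad C_i\in C^\infty(\mathbb T^n;\mathbb R^d).$$
This is a periodic version of the affine-plus-network generator of NWSP. Put $U_t=\dot X_t$ and $W_t=\ddot X_t$. The population and its momentum are $\rho_t=(X_t)_\#\gamma$ and $j_t=(X_t)_\#(U_t\gamma)$. We use the same symbol for a measure and its density.

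For fixed $z''$, the map $z'\mapsto X_t(z',z'')$ has degree one, so it is onto. It is also uniformly Lipschitz, so preimages have volume at least a fixed multiple of the original set's volume. Hence
$$\rho_t\ge m>0.\tag{1}$$

A *Gaussian generator* has $C_i=\bar C_i+G_i$. The $\bar C_i$ are arbitrary smooth maps, and the $G_i$ are independent copies of
$$G(z)=\sum_{\kappa\in\mathbb Z^n}s_\kappa\,(g_\kappa\cos\kappa\cdot z+g'_\kappa\sin\kappa\cdot z).$$
Here $g_\kappa,g'_\kappa$ are independent standard Gaussian vectors in $\mathbb R^d$, and $s_\kappa>0$ decays faster than every power. The perturbation may be arbitrarily small.

**Intrinsic energy and its surrogates.** The tangent velocity $v_t=\nabla\phi_t$ is the $L^2(\rho_t)$ projection of $\mathbb E[U_t\mid X_t]$ onto the closure of smooth gradients. By (1), $v\in L^\infty_tL^2_x$, so
$$a=\partial_tv+\tfrac12\nabla|v|^2$$
is a distribution. Set $\mathcal A=\iint|a|^2\rho_t\,dx\,dt$ if $a$ is a function, and $\mathcal A=\infty$ otherwise.

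For a potential $\psi\in C^1([0,1];C^2(\mathbb T^d))$, define
$$a_\psi=\nabla\big(\partial_t\psi+\tfrac12|\nabla\psi|^2\big),\qquad\mathcal E(\psi)=\int_0^1\|a_\psi\|_{\rho_t}^2\,dt.$$
The population penalty of any dictionary is $\mathcal E(\psi)$, where $\nabla\psi$ is its fitted velocity.

Let $V_N$ consist of the gradients of trigonometric polynomials with frequencies $\|\xi\|_\infty\le N$. The Fourier fit $v_N\in V_N$ solves
$$\int(v_N-v)\cdot q\,d\rho_t+\lambda_N\int v_N\cdot q\,dx=0\qquad(q\in V_N).\tag{2}$$
Throughout, $0\le\lambda_N=O(1/N)$. We write $a_N$ and $\mathcal E_N$ for the acceleration and penalty of this fit.

**Folds and caustics.** A critical point $z$ of $X_t$ has *corank* $r\ge1$ if $DX_t(z)$ has rank $d-r$. For $\eta\ne0$ with $\eta^\top DX_t(z)=0$, the *transverse Hessian* is the restriction of $\eta\cdot D^2X_t(z)$ to $\ker DX_t(z)$. This kernel has dimension $k+r$.

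The point is a *fold* if $r=1$ and the transverse Hessian is nondegenerate. A fold is *simple* if no other critical point of $X_t$ has the same image. Images of simple folds form a moving hypersurface, the *caustic*, with unit normal $\nu$ and normal speed $V$.

The *flux* through the caustic is the trace of $\rho(v\cdot\nu-V)$, which exists for $k\le2$ by Lemma 6. The caustic is *permeable* if this flux does not vanish almost everywhere in space–time.

## 3 Theoretical Guarantees and Obstructions

We first describe typical generators, and then give the two deterministic results behind that description. Proofs are in Appendix A.

**Which generators have finite energy?** The positive part of the answer uses the following condition.

> **(D)** At every time, every critical point has corank $r<k$, and all its transverse Hessians have rank at least $2r$.

For $k\ge3$, this allows folds, cusps and the other corank-one singularities whose transverse Hessian has nullity at most two.

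**Theorem 1 (Latent-dimension threshold).** *For a Gaussian generator, the following hold almost surely.*

*(a) Let $k\le2$. If no $X_t$ has a critical point, then $\mathcal E_N\to\mathcal A<\infty$. Otherwise the caustic is permeable, $\mathcal A=\infty$ and $\mathcal E_N\to\infty$. The second alternative has positive probability.*

*(b) Let $k\ge3$. If (D) holds, then $\mathcal E_N\to\mathcal A<\infty$. If $k(k+1)/2>d$, then (D) holds.*

For $d\le5$, the energy is thus almost surely finite if and only if $k\ge3$. For $k=0$, a degree-one map without critical points is a diffeomorphism, so finite energy amounts to invertibility at all times.

**Can a better dictionary remove the divergence?** No: an accurate velocity fit forces a large penalty.

**Theorem 2 (Lower bound for every dictionary).** *Let a generator with $k\le2$ have a permeable caustic. Then $\mathcal A=\infty$. Moreover, there are $c,\varepsilon_0>0$, depending only on the generator and $\gamma$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\int_0^1\|\nabla\psi-v\|_{\rho_t}^2dt\le\varepsilon^2$, then*
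$$\mathcal E(\psi)\ge c\begin{cases}\varepsilon^{-2},&k=0,\\ \varepsilon^{-2}\log^{-12}(1/\varepsilon),&k=1,\\ \log(1/\varepsilon),&k=2.\end{cases}$$

The size of the dictionary and the ridge do not enter this bound. NWSP-N trains its potentials to increase the explained velocity energy $\mathcal J(t)$, and its fitted field satisfies $\|\nabla\psi-v\|_{\rho_t}^2\le\|v\|_{\rho_t}^2-\mathcal J(t)$. For $k=0$ and a permeable caustic, its penalty therefore grows at least like the reciprocal of the unexplained energy.

**How much regularity does consistency need?** The spatial regularity need not grow with the dimension.

**Proposition 3 (Consistency).** *Suppose that $\rho_t\ge m$, that $\rho_t$ and $j_t$ are bounded in $C^\alpha(\mathbb T^d)$ uniformly in $t$ for some $\alpha\in(0,1)$, and that $\rho,j\in H^1((0,1)\times\mathbb T^d)$. Then $a_N\to a$ in $L^2((0,1)\times\mathbb T^d)$, and $\mathcal E_N\to\mathcal A<\infty$.*

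## 4 Sharp Rates on the Circle

**Theorem 4 (Growth of the Fourier penalty).** *Let $d=1$. Suppose that every $X_t$ has only nondegenerate critical points, with distinct critical values. Suppose also that the mass of some arc between two critical values is not constant in time. Then:*

| Latent dimension | $\int_0^1\Vert v_N-v\Vert_{\rho_t}^2dt$ | $\mathcal E_N$ |
|---|---|---|
| $1$ or $2$ | $N^{-1+o(1)}$ | $N^{1+o(1)}$ |
| $3$ | $O(N^{-2})$ | $\Theta(\log N)$ |
| at least $4$ | $o(1)$ | $\to\mathcal A<\infty$ |

In particular, the exponent $2$ in Theorem 2 cannot be increased, and its bound for $k=2$ has the right order.

**Straight paths with infinite population acceleration.** For small $\delta>0$, consider
$$X_t(z)=z_1+(2+t)\sin z_1+\delta\sum_{i=1}^k2^{-i}\cos z_{1+i}.$$
Every particle has zero acceleration. Put $A=2+t$ and $L=\sqrt{A^2-1}-\arccos(1/A)$, so that $L\in(0,\pi)$ increases with $t$. The critical points are nondegenerate, with distinct values $\pi\pm L+\delta\sum_i\pm2^{-i}$.

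When $\delta=0$, the preimage of $[\pi-L,\pi+L]$ is $\{|z_1-\pi|\le u\}$, where $u\in(0,\pi)$ solves $u-A\sin u=L$. This $u$ increases strictly with $t$, and so does the mass of the arc. The masses at $t=0$ and $t=1$ still differ for small $\delta$, so Theorem 4 applies. This one family realizes every row of the table.

## 5 Discussion and Conclusion

In the periodic Gaussian model with fewer than three spare latent coordinates, the intrinsic prior excludes critical points altogether. A finite dictionary replaces this exclusion by a cost that grows with its resolution. Adding enough latent coordinates removes the divergence without changing the penalty.

One range remains open: $k\ge3$ with $k(k+1)/2\le d$, when (D) fails. Appendix A.5 shows that $\rho,j\in H^1$ almost surely there too, but we do not control the gradient projection. We also do not treat latent dimension below $d$, Euclidean generators or finite batches. The results concern increasingly accurate dictionaries and do not contradict the experiments reported for NWSP with dictionaries of fixed size.

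# Supplementary Materials

## A Proofs

**Standing conventions.** Constants may depend on the generator and on $\gamma$. Arguments that need smoothness in time are applied on each knot interval separately.

### A.1 Density and velocity near a simple fold

Near a simple fold, take $d-1$ components of $X_t$ as latent coordinates. Then $X_t=(x',g(t,x',u))$, where $u\in\mathbb R^{k+1}$ and $\partial_u^2g$ is invertible. By the implicit function theorem, folds persist under small perturbations, and their images form a smooth moving graph. By compactness, no other critical point maps nearby.

Use normal coordinates
$$x=\Phi_t(\sigma,y)=\Phi_t(\sigma,0)+y\,\nu_t(\sigma)$$
on a small box in $(t,\sigma,y)$, so that the caustic is $\{y=0\}$. For $d=1$ there is no $\sigma$. Let $\tilde\rho$ be the density with respect to $d\sigma\,dy$, and let $w=\partial_t\Phi_t$.

If $z(t,\sigma)$ is the fold above $\sigma$, then $\nu^\top DX_t=0$ there. Differentiating $X_t(z(t,\sigma))=\Phi_t(\sigma,0)$ gives
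$$w\cdot\nu=V=U_t(z(t,\sigma))\cdot\nu.\tag{3}$$

**Lemma 5 (Density).** *Let $k\le2$. After possibly reversing $y$,*
$$\tilde\rho=\beta_0+\beta_1S(y),$$
*where $\beta_0,\beta_1$ are smooth in $(t,\sigma,y)$ and $\beta_1$ does not vanish. The profile is $S=y_+^{-1/2}$ for $k=0$, either $S=\mathbf 1_{y>0}$ or $S=\log(1/|y|)$ for $k=1$, and $S=y_+^{1/2}$ for $k=2$.*

*Proof.* Regular points contribute a smooth density. Near the fold, the Morse lemma with parameters gives latent coordinates $(\sigma,u)$ in which $y$ is a nondegenerate quadratic form in $u\in\mathbb R^{k+1}$. Let $s$ be its signature.

By stationary phase, the Fourier transform in $y$ of the local contribution has the expansion
$$|\xi|^{-(k+1)/2}e^{-i\pi s\operatorname{sgn}(\xi)/4}\sum_{l\ge0}c_l(t,\sigma)\xi^{-l},\qquad c_0>0,$$
which may be differentiated in the parameters. Reversing $y$ if needed, we have $s=1$ for $k=0$, $s\in\{2,0\}$ for $k=1$, and $s\in\{3,-1\}$ for $k=2$. In each case, the $l$-th term is a multiple of the transform of $y^lS(y)$ away from $\xi=0$.

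Borel's lemma provides a smooth $\beta_1$ matching every term. The remainder has a rapidly decaying transform, so it is smooth. ∎

Put $\omega(y)=1+|S(y)|$, which is integrable. By (1) and Lemma 5,
$$\tilde\rho\asymp\omega,\qquad|\partial_\sigma\tilde\rho|+|\partial_t\tilde\rho|+|\partial_t^2\tilde\rho|\le C\omega.\tag{4}$$
Let $J=\tilde\rho\,(v-w)\cdot\nu$, and let $T$ be the component of $v-w$ orthogonal to $\nu$.

**Lemma 6 (Traces).** *On a smaller box, $|\partial_yJ|+|\partial_yT|\le\omega\Gamma$ for a function $\Gamma$ with $\sup_t\iint\Gamma^2\omega\,d\sigma\,dy<\infty$. In particular, $J$ and $T$ have traces $J_0,T_0\in L^2(d\sigma)$ at every time, and*
$$\|J(y)-J_0\|+\|T(y)-T_0\|=o\bigg(\Big(\int_{-|y|}^{|y|}\omega\Big)^{1/2}\bigg),\tag{5}$$
*where $\|\cdot\|$ is the norm of $L^2(dt\,d\sigma)$.*

*Proof.* Fix $t$ and let $(g^{il})$ be the inverse metric in these coordinates. It has no mixed $\sigma y$ entries. The continuity equation reads
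$$\int\tilde\rho\,(g^{il}\partial_l\phi-w^i)\,\partial_if=\int\partial_t\tilde\rho\,f\qquad(f\in C_c^\infty).\tag{6}$$
Let $D_h$ be a difference quotient in a $\sigma$ direction and $\zeta$ a cutoff. We test with $f=-D_{-h}(\zeta^2D_h\phi)$.

This test function is admissible. Indeed, $\nabla\phi$ is an $L^2(\rho_t)$ limit of smooth gradients. By (1), their mean-zero potentials converge in $H^1$. By the trace inequality and $\omega\in L^1$, they also converge in $L^2(\omega)$. Finally, translations in $\sigma$ preserve $\omega$.

The last fact also gives $\|D_hF\|_\omega\le\|\partial_\sigma F\|_\omega$. Ellipticity and (4) now yield
$$\|\zeta\nabla D_h\phi\|_\omega^2\le CM\big(\|\zeta\nabla D_h\phi\|_\omega+M\big),\qquad M=1+\|\nabla\phi\|_\omega.$$
Since $\|v\|_{\rho_t}\le\|U_t\|_\infty$, we conclude that $\nabla\partial_\sigma\phi\in L^2(\omega)$ locally, uniformly in $t$.

Set $\Gamma=C(1+|\nabla\phi|+|\nabla\partial_\sigma\phi|)$. Then $|\partial_yT|\le\Gamma$. Equation (6) expresses $\partial_yJ$ through $\partial_t\tilde\rho$ and $\sigma$-derivatives of $\tilde\rho T$, so $|\partial_yJ|\le\omega\Gamma$. Cauchy–Schwarz gives (5). ∎

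Up to a positive Jacobian, $J_0$ is the flux defined in Section 2.

### A.2 The lower bound

*Proof of Theorem 2.* Choose a box and a smooth compactly supported $\chi(t,\sigma)\ge0$ with $\iint\chi J_0^2>0$. Define
$$H(y)=\tfrac12\iint\chi\,|v-w|^2\,dt\,d\sigma,\qquad H_\psi(y)=\tfrac12\iint\chi\,|\nabla\psi-w|^2\,dt\,d\sigma.$$
Since $|v-w|^2=|T|^2+J^2/\tilde\rho^2$, Lemma 6 shows that $\sup_y\|v(y)\|<\infty$ and
$$H(y)=\text{const}+\tfrac12\iint\frac{\chi J_0^2}{\tilde\rho(t,\sigma,y)^2}\,dt\,d\sigma+o\bigg(\Big(\int_{-|y|}^{|y|}\omega\Big)^{1/2}\bigg).\tag{7}$$

*A Bernoulli identity.* For $\tilde\psi=\psi\circ\Phi$, the chain rule gives
$$\partial_t\psi+\tfrac12|\nabla\psi|^2=\partial_t\tilde\psi+\tfrac12|\nabla\psi-w|^2-\tfrac12|w|^2.$$
Differentiate in $y$, integrate against $\chi$, and integrate by parts in time:
$$H_\psi'(y)=\iint\Big(\chi\,a_\psi\cdot\nu+\partial_t\chi\,\nabla\psi\cdot\nu+\tfrac12\chi\,\partial_y|w|^2\Big)dt\,d\sigma.\tag{8}$$

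Put $e(y)=\|(\nabla\psi-v)(y)\|$. By (1), $\int e^2\,dy\le C\varepsilon^2$. We also have
$$|H_\psi-H|\le C(e+e^2),\qquad|H_\psi'|\le C(\|a_\psi(y)\|+1+e).$$

Let $I_1,I_2$ be intervals of length $\ell$ inside an interval $I$ of length $3\ell$. Let $\mathcal E_I$ be the part of $\mathcal E(\psi)$ coming from $y\in I$, and put
$$\Delta=\inf_{y_1\in I_1,\,y_2\in I_2}|H(y_2)-H(y_1)|.$$
Choose $y_i\in I_i$ with $e(y_i)^2\le C\varepsilon^2/\ell$ and integrate (8) between them. This gives
$$\Delta\le C\big(\sqrt{\ell\,\mathcal E_I}+\ell+\varepsilon\ell^{-1/2}+\varepsilon^2\ell^{-1}\big).\tag{9}$$
We apply (9) to each profile, with $K$ a sufficiently large constant.

*The profiles $y_+^{-1/2}$ and $\mathbf 1_{y>0}$.* By (7), $H$ has a nonzero jump at $0$. For $I_1=(-\ell,0)$ and $I_2=(0,\ell)$, we have $\Delta\ge c$ when $\ell$ is small. Taking $\ell=K\varepsilon^2$ gives $\mathcal E_I\ge c\varepsilon^{-2}$.

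*The logarithmic profile.* Take $I_1=(\ell,2\ell)$ and $I_2=(3\ell,4\ell)$. There $\tilde\rho\asymp\log(1/\ell)$ and $\tilde\rho(y_1)-\tilde\rho(y_2)\ge c$. The remainder in (7) is $o(\sqrt{\ell\log(1/\ell)})$, so $\Delta\ge c\log^{-3}(1/\ell)$. Taking $\ell=K\varepsilon^2\log^6(1/\varepsilon)$ gives $\mathcal E_I\ge c\varepsilon^{-2}\log^{-12}(1/\varepsilon)$.

*The profile $y_+^{1/2}$.* For $y>0$, (7) becomes
$$H(y)=H(0)-\sqrt y\iint\chi J_0^2\,\frac{\beta_1}{\beta_0^3}\Big|_{y=0}dt\,d\sigma+o(\sqrt y).$$
The integral is nonzero because $\beta_1$ has constant sign. With the same intervals, $\Delta\ge c\sqrt\ell$. Thus $\mathcal E_{(\ell,4\ell)}\ge c$ for $K\varepsilon\le\ell\le\ell_0$, where $\ell_0$ is fixed. Summing over $\ell=4^{-i}\ell_0$ gives $c\log(1/\varepsilon)$.

*The intrinsic energy.* Suppose $\mathcal A<\infty$. Then (8) holds in distributions with $\psi=\phi$, and $e=0$. The argument above applies with every small $\varepsilon>0$, which contradicts $\mathcal A<\infty$. ∎

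The Fourier fit satisfies $\|v_N-v\|_{\rho_t}^2\le\|q-v\|_{\rho_t}^2+\lambda_N\|q\|_2^2$ for all $q\in V_N$. By density and dominated convergence, its integrated error tends to zero. Hence $\mathcal E_N\to\infty$ under the assumptions of Theorem 2.

### A.3 Fourier approximation

Let $P$ be Fourier truncation to $\|\xi\|_\infty\le N$, and let $Q$ be the unweighted projection onto gradients. They commute and are bounded on $L^p$, uniformly in $N$, for $1<p<\infty$. The bound for $P$ also holds for Hilbert-space-valued functions.

**Lemma 7 (Stability).** *Let $\varrho\in C^\alpha(\mathbb T^d)$, $\varrho\ge m$ and $2\le p<\infty$. If $u\in V_N$ and $PQ(\varrho u-f)=0$, then $\|u\|_p\le C\|f\|_p$. The constant depends only on $d,p,\alpha,m$ and $\|\varrho\|_{C^\alpha}$.*

*Proof.* We first prove the same estimate under the assumptions $u=Pu$ and $P(\varrho u-f)=0$. We allow $u$ to take values in a finite-dimensional Hilbert space $E$, and $\varrho\succeq m$ to be a symmetric operator on $E$. The constant will not depend on $E$.

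We use induction on $d$, the case $d=0$ being immediate. Write $x=(x',y)$ and $P=P'P''$, where $P''$ acts in $y$. Then
$$P'(\varrho u)=P'\big(P''f+[\varrho,P'']u\big).$$
The induction hypothesis at each $y$ gives $\|u\|_p\le C\|f\|_p+C\|[\varrho,P'']u\|_p$.

The commutator has kernel bounded by $C|y-\bar y|^{\alpha-1}$. Splitting it at a small distance gives, for every $\delta>0$,
$$\|[\varrho,P'']u\|_p\le\delta\|u\|_p+C_\delta\|u\|_{L^p_{x'}(L^2_y)}.$$
Apply the induction hypothesis again, now with the space $P''L^2(\mathbb T;E)$ and the coefficient $P''\varrho(x',\cdot)P''$. It bounds the last norm by $C\|f\|_p$. Choosing $\delta$ small completes the induction.

In the setting of the lemma, $u=Qu$, so
$$P(\varrho u)=P\big(Qf+[\varrho,Q]u\big).$$
The kernel of $[\varrho,Q]$ is bounded by $C|x-\bar x|^{\alpha-d}$. Hence $\|[\varrho,Q]u\|_p\le\delta\|u\|_p+C_\delta\|u\|_2$. The first estimate and the coercivity bound $\|u\|_2\le\|f\|_2/m$ finish the proof. ∎

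*Proof of Proposition 3.* The potential solves $\nabla\cdot(\rho\nabla\phi)=\nabla\cdot j$. The Schauder estimate for $C^\alpha$ coefficients and data bounds $v_t$ in $C^\alpha$, uniformly in $t$ (Gilbarg and Trudinger, 2001, Section 8.11). Its Fejér mean $q_N\in V_N$ therefore satisfies $\|q_N-v\|_\infty\le CN^{-\alpha}$.

Apply Lemma 7 with $\varrho=\rho+\lambda_N$, $u=v_N-q_N$ and $f=\rho v-\varrho q_N$. Nikolskii's inequality gives
$$\|v_N-q_N\|_\infty\le CN^{d/p}(N^{-\alpha}+\lambda_N).$$
Taking $p>d/\alpha$ shows that $v_N\to v$ uniformly in space and time.

Let $R_Nf\in V_N$ solve $PQ((\rho+\lambda_N)R_Nf-f)=0$. At each time, these operators have $L^2$ norm at most $1/m$, and they converge strongly by Céa's lemma. For any first derivative $\partial$ in space or time, (2) gives
$$\partial v_N=R_N(\partial j-v_N\,\partial\rho).$$
The right side converges in space–time $L^2$, necessarily to $\partial v$. Thus $a_N=\partial_tv_N+Dv_N\,v_N\to a$ in $L^2$. The energies converge because $\rho$ is bounded. ∎

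### A.4 At most two spare coordinates

**Transversality.** Since $\sum_iB_i=1$, adding a common function to all $C_i$ adds it to $X_t$. After conditioning on the remaining randomness, $X_t$ is therefore a fixed family plus a nondegenerate Gaussian trigonometric polynomial of any chosen degree. For large degree, such polynomials realize arbitrary jets of a given order at any two distinct points.

The parametric transversality theorem (Hirsch, 1976, Chapter 3) then shows that the jets of $X_t$ are almost surely transverse to any fixed finite family of submanifolds. This holds at each fixed time, for one point or two distinct points. It also holds jointly in $(t,z)$ on the open knot intervals.

We use two standard counts. Matrices of size $d\times n$ and corank $r$ have codimension $r(k+r)$. Symmetric matrices of nullity $s$ have codimension $s(s+1)/2$.

*Proof of Theorem 1(a).* Without critical points, $\rho$ and $j$ are smooth in space and $C^1$ in time, so Proposition 3 applies.

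Maps with folds exist: take $z_1+2\sin z_1+\sum_{i\le k}\cos z_{d+i}$ as the first component and $z_2,\dots,z_d$ as the others. Folds persist and the Gaussian law has full support, so they occur with positive probability. It remains to show that a critical point almost surely implies a permeable caustic.

*Critical points produce folds.* Use joint transversality between knots and fixed-time transversality at the knots. Near a point of corank $r$, the $r\times(k+r)$ Schur complement of $DX_t$ is a submersion. It therefore takes values of rank $r-1$, and corank-one points exist.

These points form a manifold of codimension $k+1$, while those that are not folds have codimension at least $k+2$. Thus a fold exists, and it persists on an interval of times.

*Folds produce simple folds.* Fix $t$. The folds of $X_t$, if any, form a manifold of dimension $d-1$. Almost surely, pairs of distinct critical points with equal images form a set of dimension at most
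$$2n-d-2(k+1)=d-2.$$
This set is empty for $d=1$. Hence some folds are simple.

*The flux is a continuous linear function of the velocities.* Fix $X=X_t$ and a small patch of its caustic. For $U\in C^\infty(\mathbb T^n;\mathbb R^d)$, let $J[U]$ be the function $J$ for the family $X+sU$ at $s=0$. By (3), $U\mapsto J[U]$ is linear and continuous into $L^1$, and the generator's flux is $J_0[U_t]$.

For a test function $\chi(\sigma)$, Lemma 6 gives
$$\int\chi J_0[U]\,d\sigma=\lim_{\ell\to0}\frac1\ell\int_0^\ell\!\int\chi J[U]\,d\sigma\,dy.$$
This functional is continuous on $C^\infty$ by the Banach–Steinhaus theorem.

*This linear function is nonzero.* Suppose that $J_0[U]=0$ on the patch for every $U$. Take $U=b\circ X$, with $b$ a smooth vector field. Then $v=\Pi b$, where $\Pi$ is the $L^2(\rho)$ gradient projection, and $q_b=\rho(b-\Pi b)$ is divergence free.

Let $\chi$ be smooth and supported in the spatial box. Test against $\chi\min(y_+/\ell,1)$ and let $\ell\to0$. By (3) and $y\,\omega(y)\to0$,
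$$\int_{y>0}q_b\cdot\nabla\chi\,dx=\int\chi J_0[U]\,d\sigma=0.$$

Let $\nu_0$ be the normal at a point $x_0$ of the patch. By (1), $\nu_0/\rho\in L^2(\rho)$, and this field is orthogonal to all gradients. Let $b\to\nu_0/\rho$ in $L^2(\rho)$. Then $q_b\to\nu_0$ in $L^1$, so $\int_{y>0}\nu_0\cdot\nabla\chi=0$. The divergence theorem contradicts this for a nonnegative bump $\chi$ at $x_0$.

*The flux is almost surely nonzero.* We have $\sum_iB_i=1$ and $\sum_i\dot B_i=0$. Also $(\dot B_i(t))_i\ne0$, because linear functions are splines. So the vectors $(B_i(t))_i$ and $(\dot B_i(t))_i$ are linearly independent. Conditionally on $X_t$, the field $U_t$ is therefore a fixed field plus a positive multiple of a copy of $G$.

A nonzero continuous functional on $C^\infty$ is nonzero on some Fourier mode, so its value at $U_t$ is a Gaussian with positive variance. Using a countable base of patches, the flux at time $t$ almost surely vanishes identically on no patch.

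By Fubini's theorem, almost surely these fixed-time conclusions hold for almost every $t$. If there is a critical point, they apply on an interval of times with folds. The caustic is then permeable, and Appendix A.2 completes the proof. ∎

### A.5 At least three spare coordinates

*Proof of Theorem 1(b).* We verify the assumptions of Proposition 3.

*Sobolev regularity.* Let $F$ be $1$ or a component of $U_t$, $U_t\otimes U_t$ or $W_t$. Put $\mu_t=(X_t)_\#(F\gamma)$. For $\xi\in\mathbb Z^d\setminus\{0\}$,
$$\mathbb E|\hat\mu_t(\xi)|^2=\iint\mathbb E\big[F(z)F(\bar z)e^{-iY}\big]\,d\gamma(z)\,d\gamma(\bar z),\qquad Y=\xi\cdot(X_t(z)-X_t(\bar z)).$$
Here expectation is over the generator. The variable $Y$ is Gaussian with variance $s^2\ge c|\xi|^2\operatorname{dist}(z,\bar z)^2$.

By Gaussian regression, $\mathbb E[F(z)F(\bar z)\mid Y]$ is a polynomial of degree at most four in $(Y-\mathbb EY)/s$, with bounded coefficients. The integrand is thus at most $C(1+s)^4e^{-s^2/2}$ in absolute value. Consequently
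$$\mathbb E|\hat\mu_t(\xi)|^2\le C|\xi|^{-n}.$$
Since $n>d+2$, almost surely $\mu\in L^2_tH^1_x$. The identities
$$\partial_t\rho=-\nabla\cdot j,\qquad\partial_tj=(X_t)_\#(W_t\gamma)-\nabla\cdot(X_t)_\#(U_t\otimes U_t\,\gamma)$$
now give $\rho,j\in H^1((0,1)\times\mathbb T^d)$.

*Condition (D) when $k(k+1)/2>d$.* Jets of corank $r\ge k$ have codimension at least $2k^2>n+1$.

For $r<k$, a transverse Hessian of rank below $2r$ has nullity at least $k-r+1$. The direction of $\eta$ has $r-1$ parameters. These jets therefore form a semialgebraic set of codimension at least
$$c(r)=r(k+r)+\binom{k-r+2}{2}-(r-1).$$
We have $c(r+1)-c(r)=3r-1>0$ and $c(1)=k+1+k(k+1)/2>n+1$. By transversality, none of these jets occurs at any $(t,z)$.

*Degenerate directions have finite order.* Consider a critical point of corank $r$. Choose $d-r$ components $x'$ of $X_t$ with independent differentials. Complete them to linear coordinates $(x',x'')$, where the $r$ components of $x''\circ X_t$ have zero differential at the point. Locally,
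$$X_t=(x',g(t,x',u)),\qquad u\in\mathbb R^{k+r}.$$
The forms $\eta\cdot\partial_u^2g$ at the point are its transverse Hessians.

The Morse lemma with parameters splits $\eta\cdot g$ as $\mathsf q(u_1)+R(u_2)$. Here $\mathsf q$ is a nondegenerate quadratic form, and $u_2$ corresponds to the null space $E$ of the Hessian. We claim that almost surely, whenever $E\ne0$, some derivative of $R$ of positive order is nonzero at the point.

Suppose the nonconstant terms of $R$ of degree below $i$ vanish, where $i\ge3$. Adding a homogeneous polynomial $p$ of degree $i$ to the jet of $X_t$ changes the degree-$i$ term of $R$ by $\eta\cdot p|_E$. For fixed $\eta$, each degree thus imposes at least one new condition. Vanishing through degree $L$, for some $\eta$ and some choice of $x'$, is a semialgebraic condition of codimension at least $L-2-d$. Transversality excludes it for large $L$.

*Hölder regularity under (D).* Localize $F\gamma$ near a critical point. The Fourier transform in $x''$ of its pushforward is
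$$I(t,x',\eta)=\int e^{-i\eta\cdot g(t,x',u)}A(t,x',u)\,du,$$
with $A$ smooth and compactly supported. We use two standard estimates, both uniform for nearby phases (Stein, 1993, Chapter VIII). Stationary phase gives a factor $|\eta|^{-q/2}$ from $q$ nondegenerate variables. Van der Corput's lemma gives a factor $|\eta|^{-1/l}$ from a nonvanishing directional derivative of order $l\ge2$, for amplitudes bounded in $C^1$.

Fix a direction of $\eta$. If its Hessian has rank above $2r$, then $|I|\le C|\eta|^{-r-1/2}$ for nearby directions and parameters.

If the rank is $2r$, then $\dim E=k-r\ge1$. Integration in $u_1$ gives $|\eta|^{-r}$ times an amplitude bounded in $C^1$. By the preceding claim, integration in $u_2$ gives a further factor $|\eta|^{-1/l}$.

By compactness of the sphere, on a small enough neighborhood there is $\delta\in(0,1)$ with
$$|I|\le C(1+|\eta|)^{-r-\delta},\qquad|\nabla_{x'}I|\le C(1+|\eta|)^{1-r-\delta}.$$
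Fourier inversion in $\eta\in\mathbb R^r$ bounds the local pushforward in $C^\alpha$ for $\alpha<\delta$. Near regular points it is smooth. A finite partition of unity in $(t,z)$ bounds $\rho_t$ and $j_t$ uniformly in some $C^\alpha$, and Proposition 3 applies. ∎

### A.6 Growth rates on the circle

*Proof of Theorem 4.* If $k\ge3$, stationary phase gives $|\hat\mu_t(\xi)|\le C|\xi|^{-2}$ for the measures $\mu_t$ of Appendix A.5. They are bounded in $H^1(\mathbb T)\subset C^{1/2}(\mathbb T)$, so Proposition 3 applies.

Let $k\le2$. The time derivative of the mass of an arc is the difference of the fluxes at its ends, so the caustic is permeable. We prove upper bounds on the error and on $\mathcal E_N$. Theorem 2 then gives the matching lower bounds.

*The velocity.* Choose diffeomorphisms $\Phi_t$ of the circle that send fixed points to the critical values and are translations near those points. Let $w$ be their velocity field and $D_t=\partial_t+w\partial_x$. In these coordinates $\partial_yJ=-\partial_t\tilde\rho$, and
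$$v=w+J/\rho.$$
The constant of integration in $J$ is fixed by $\int v\,dx=0$. By (4), $J$ and $\partial_tJ$ are bounded. Hence $v$ and $D_tv$ are bounded.

Let $y$ be the signed distance to the nearest critical value, and let primes denote spatial derivatives. Lemma 5 gives
$$|v'|\le C\Big(1+\frac1{\rho|y|}\Big),\qquad|\partial_x^iv|\le C_i|y|^{-i}.\tag{10}$$

*A weighted Bernstein inequality.* For $q\in V_N$ and $\delta>0$,
$$\|q'\|_\rho\le C_\delta N^{1+\delta}\|q\|_\rho.\tag{11}$$
To see this, partition the circle into intervals $I$ of length comparable to $h=N^{-1-\delta}$, with no critical value in their interiors. By (4), $\rho(I)\le C|I|\inf_I\rho$. Algebraic polynomials $p$ of fixed degree $l$ therefore satisfy $h\|p'\|_{L^2(I,\rho)}\le C_l\|p\|_{L^2(I,\rho)}$.

The Taylor polynomial $p$ of $q$ on $I$ satisfies
$$|q-p|+h|q'-p'|\le C_lN^{-\delta l}\|q\|_\infty\le C_lN^{1/2-\delta l}\|q\|_\rho.$$
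Taking $l>1/(2\delta)$ proves (11). For $k=2$ the density is bounded, so (11) holds with $\delta=0$.

*The time derivative.* Let $\theta=\partial_t\tilde\rho/\tilde\rho$, which is bounded. Differentiating (2) in the moving coordinates gives
$$\int(\partial_tv_N+wv_N'-D_tv)\,q\,d\rho+\int(v_N-v)(wq'+\theta q)\,d\rho+\lambda_N\int q\,\partial_tv_N\,dx=0.$$
Choose $q=\partial_tv_N$ and apply (11):
$$\|\partial_tv_N\|_\rho\le C\big(1+\|v_N'\|_\rho+N^{1+\delta}\|v_N-v\|_\rho\big).\tag{12}$$
Testing (2) with $v_N-q$ also gives
$$\|v_N-q\|_\rho\le C\big(\|v-q\|_\rho+\lambda_N\|q\|_2\big)\qquad(q\in V_N).\tag{13}$$

*The cases $k=0,1$.* Let $\zeta$ be a smooth cutoff equal to one near zero. Put $\ell=N^{-1+2\delta}$ and
$$v^\ell=w+(1-\zeta(y/\ell))J/\rho.$$
By (1) and (10),
$$\|v^\ell-v\|_\rho^2\le C\ell,\qquad\|(v^\ell)'\|_\rho^2\le C/\ell,\qquad|\partial_x^iv^\ell|\le C_i\ell^{-i}.$$
Since $N\ell=N^{2\delta}$, the last bound makes $Pv^\ell-v^\ell$ smaller than every power of $1/N$ in $C^1$. The mean of $v^\ell$ is $O(\ell)$. Subtracting it from $Pv^\ell$ gives $q_N\in V_N$ with
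$$\|q_N-v\|_\rho\le CN^{-1/2+\delta},\qquad\|q_N'\|_\rho\le CN^{1/2},\qquad\|q_N\|_\infty\le C.$$
Now (11)–(13) and Nikolskii's inequality give
$$\|v_N-v\|_\rho\le CN^{-1/2+\delta},\qquad\|v_N\|_\infty\le CN^\delta,\qquad\|v_N'\|_\rho+\|\partial_tv_N\|_\rho\le CN^{1/2+2\delta}.$$
Thus $\mathcal E_N\le C_\delta N^{1+6\delta}$ for every small $\delta$. Theorem 2 and the error bound give $\mathcal E_N\ge N^{1-o(1)}$. Theorem 2 and the penalty bound show that the squared error is at least $N^{-1-o(1)}$.

*The case $k=2$.* Here $v$ is continuous, with $|v'|\le C|y|^{-1/2}$ and $|v''|\le C|y|^{-3/2}$. Splitting the Fourier integral of $v'$ at $|y|=1/|\xi|$ gives $|\hat v(\xi)|\le C|\xi|^{-3/2}$. For $q_N=Pv$, it follows that
$$\|q_N-v\|_2\le C/N,\qquad\|q_N'\|_2^2\le C\log N,\qquad\|q_N\|_\infty\le C.$$
The same steps with $\delta=0$ give $\|v_N-v\|_\rho\le C/N$ and $\mathcal E_N\le C\log N$. Theorem 2 with $\varepsilon=C/N$ gives $\mathcal E_N\ge c\log N$. ∎
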